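# Causal inference from a single MCMC run: How many posterior draws replace cross-fitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonelli, Papadogeorgou and Dominici estimate the average treatment effect from one set of posterior draws of a treatment model and an outcome model. We study how accurate any such procedure can be when it sees the data and $B$ draws, but has no other access to the prior. Treatments and outcomes are binary, with probabilities bounded away from zero and one. If the two posteriors contract at rates $\epsilon_t$ and $\epsilon_y$, every procedure has worst-case error of order at least

$$n^{-1/2}+\epsilon_t\epsilon_y+\min\{\epsilon_t,\ \epsilon_y^2/\log B\}.$$

This rate is exact when there are $B\ge\log^2 n$ independent draws and the outcome draws lie in a band around the truth of root mean square width $\epsilon_y$. It is attained by either inverse probability weighting or a new estimator based on running midranges of the draws. Under ordinary $L_2$ contraction, with $B\ge n$ independent draws, the bound is sharp up to a factor of order $\log B$. On our hard examples, cross-fitting removes the last term with two draws. In randomized trials with $\sqrt n\,\epsilon_y^2/\log B\to\infty$, no single-run procedure asymptotically improves on the worst-case risk of an unadjusted estimator, even when the covariates are highly prognostic.

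## 1 Introduction

Bayesian regression models are attractive for the nuisance functions of a doubly robust estimator, but they are expensive to refit. Antonelli et al. (2022) therefore proposed to sample once from the full-data posterior, average the doubly robust estimator over the draws, and reuse the draws for variance estimation. They obtained the rate $\max(n^{-1/2},\epsilon_t\epsilon_y)$, where $\epsilon_t$ and $\epsilon_y$ are the contraction rates of the treatment and outcome models. Their proof uses a Donsker condition, and their variance result requires both rates to be faster than $n^{-1/4}$. Shin and Antonelli (2023) extended the approach to heterogeneous effects. Yiu et al. (2023) also correct a single set of draws, under empirical process conditions. Other methods modify the prior (Ray and van der Vaart, 2020) or split the sample (Sert et al., 2025; Wu et al., 2026), as in double machine learning (Chernozhukov et al., 2018). Chen et al. (2022) showed that splitting is unnecessary for sufficiently stable nuisance estimators.

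A posterior sample says more than a fitted value does. For instance, it can be reweighted to imitate the deletion of observations (Vehtari et al., 2017). One might hope that suitable post-processing of one run recovers all the guarantees of cross-fitting. The lower bounds we know of do not settle this. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) proved that the product rate is optimal for black-box nuisance estimates that are independent of the data. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtained sharper results for partially linear models by separating the approximation and stochastic errors of a learner. All of these frameworks permit sample splitting, so they do not measure the cost of giving it up.

In this paper, we determine that cost as a function of the number $B$ of draws. We prove a lower bound with the additional term $\min(\epsilon_t,\epsilon_y^2/\log B)$, for every estimator that sees the prior only through the draws. We then match it under a band form of contraction, for $B\ge\log^2 n$ independent draws. In the same setting we locate the threshold for efficiency in randomized trials at $\log B\asymp\sqrt n\,\epsilon_y^2$. Thus, for uniform efficiency from a single run, the $n^{-1/4}$ requirement on the outcome model can be relaxed by a factor of order $\sqrt{\log B}$ and no further.

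## 2 Notation, estimand, and contraction assumptions

We observe $\boldsymbol D=(D_1,\dots,D_n)$, where the $D_i=(X_i,T_i,Y_i)$ are i.i.d. from $P$. Here $T_i,Y_i\in\{0,1\}$, and $X_i$ lies in a unit cube of any dimension. Let $p^*(x)=P(T=1\mid X=x)$ and $m^*(t,x)=E(Y\mid T=t,X=x)$. Under SUTVA, unconfoundedness and positivity, the average treatment effect is

$$\Delta^*=E\{m^*(1,X)-m^*(0,X)\}.$$

For $\Psi=(p,m)$, write $p_1=p$ and $p_0=1-p$. The doubly robust estimator is $\Delta(\boldsymbol D,\Psi)=n^{-1}\sum_i\varphi(D_i,\Psi)$, with score

$$\varphi(D_i,\Psi)=m(1,X_i)-m(0,X_i)+\frac{(2T_i-1)\{Y_i-m(T_i,X_i)\}}{p_{T_i}(X_i)}.$$

With $\Psi^*=(p^*,m^*)$, the oracle estimator is $\Delta_{\rm or}=\Delta(\boldsymbol D,\Psi^*)$. The efficiency bound is $\sigma^2(P)=\operatorname{Var}\varphi(D_1,\Psi^*)$.

The functions $p$ and $m$ have independent priors, $\Pi=\Pi_t\otimes\Pi_y$, which are updated with the Bernoulli likelihoods. We fix $\delta\in(0,1/8]$ and assume that $p^*$, $m^*$ and all functions drawn from the priors take values in $[\delta,1-\delta]$. We call $(P,\Pi)$ an *instance*. Constants $C$ depend only on $\delta$, and $\|U\|_2=(EU^2)^{1/2}$.

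Let $\Psi^{(b)}=(p^{(b)},m^{(b)})$, $b=1,\dots,B$, be draws from the posterior given $\boldsymbol D$, with $B\ge2$. Our upper bounds assume that they are independent given $\boldsymbol D$. Our lower bounds hold for every joint law with posterior marginals, including that of a stationary Markov chain.

A *single-run estimator* is any measurable, possibly randomized, function of $(\boldsymbol D,\Psi^{(1)},\dots,\Psi^{(B)})$. It may evaluate the draws at any covariate value, and it may use the likelihood and the contraction rates. It may not otherwise depend on the instance. This class includes posterior averages, resampling with fixed draws, and importance-weighted cross-validation.

Let $\epsilon_t,\epsilon_y\in[0,1]$ and $e_i(m)=\max_t|m(t,X_i)-m^*(t,X_i)|$. We consider three classes of instances.

*$L_2$ contraction.* The class $\mathcal M_2$ requires

$$E\Big[\frac1n\sum_i\{p^{(1)}(X_i)-p^*(X_i)\}^2\Big]^2\le\epsilon_t^4,\qquad E\Big[\frac1n\sum_i e_i(m^{(1)})^2\Big]^2\le\epsilon_y^4. \tag{1}$$

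These are fourth-moment versions of the contraction assumptions of Antonelli et al. (2022).

*Band contraction.* The class $\mathcal M_{\rm band}$ strengthens the second inequality in (1) to

$$E\Big[\frac1n\sum_i \max_{b\le B}e_i(m^{(b)})^2\Big]^2\le\epsilon_y^4. \tag{2}$$

The band may depend on the data, and its width may vary between units.

*Envelope contraction.* The class $\mathcal M_{\rm env}$ requires a fixed function $F$ with $E[n^{-1}\sum_iF(X_i)^2]^2\le\epsilon_y^4$ such that, with prior probability one, $|p(x)-p^*(x)|\le\epsilon_t$ and $|m(t,x)-m^*(t,x)|\le F(x)$ for all $t,x$.

We have $\mathcal M_{\rm env}\subset\mathcal M_{\rm band}\subset\mathcal M_2$. Our lower bounds are proved on the smallest class, so they hold on all three.

## 3 Doubly robust estimation from a single set of posterior draws

### 3.1 A lower bound for all single-run estimators

Define

$$\mathcal E_{n,B}=n^{-1/2}+\epsilon_t\epsilon_y+\min\{\epsilon_t,\ \epsilon_y^2/\log B\}.$$

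**Theorem 1.** *There is a universal $c>0$ such that, for all $n\ge1$, $B\ge2$ and $\epsilon_t,\epsilon_y\in[0,1]$, every single-run estimator satisfies*

$$\sup_{\mathcal M_{\rm env}}\Pr\big(|\widehat\Delta-\Delta^*|\ge c\,\mathcal E_{n,B}\big)\ge\tfrac14 .$$

*Moreover, a single-run confidence interval with coverage at least $0.9$ throughout $\mathcal M_{\rm env}$ has, at some instance, length at least $c\,\mathcal E_{n,B}$ with probability at least $1/4$.*

The proof, in Appendix A, has two steps. First, we build a random prior for which, with high probability, all $B$ posterior draws coincide. Their common value behaves like one draw from a posterior whose likelihood is raised to a power of order $1/\log B$.

Second, we arrange for this draw to overfit a randomized trial in a way that imitates confounding. The fitted values become associated with treatment, and the analyst cannot tell whether the association holds in the population or was created by the fit. Adjustment is necessary in the first case and harmful in the second.

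The theorem remains true if both priors must put positive mass on the truth (Appendix A.4).

### 3.2 An estimator that attains the bound

A posterior mean makes little use of rare draws. We instead use the midrange of the first $b$ draws, and average over $b$ roughly uniformly on a logarithmic scale. Let $L=\frac12\log B$ and

$$\pi_b=\frac{(1-e^{-L})^b}{bL},\qquad b\ge1.$$

These weights sum to one. Define

$$\widehat m(t,x)=\sum_{b\ge1}\frac{\pi_b}{2}\Big\{\max_{a\le b\wedge B}m^{(a)}(t,x)+\min_{a\le b\wedge B}m^{(a)}(t,x)\Big\},\qquad \widehat\Delta_{\rm mid}=\Delta\big(\boldsymbol D,(p^{(1)},\widehat m)\big).$$

This takes one pass through the draws and uses neither contraction rate.

**Theorem 2.** *For independent draws and every instance in $\mathcal M_{\rm band}$,*

$$\|\widehat\Delta_{\rm mid}-\Delta_{\rm or}\|_2\le C\Big(\omega+\frac{\epsilon_y^2}{\log B}+e^{-\sqrt B}\Big),\qquad \omega=\epsilon_t\epsilon_y+\frac{\epsilon_t+\epsilon_y}{\sqrt n}. \tag{3}$$

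*If also $B\ge\log^2n$, then for $\mathcal M=\mathcal M_{\rm band}$ and for $\mathcal M=\mathcal M_{\rm env}$,*

$$\inf_{\widehat\Delta\ \text{single-run}}\ \sup_{\mathcal M}\|\widehat\Delta-\Delta^*\|_2\asymp\mathcal E_{n,B},$$

*with constants depending only on $\delta$. The rate is attained by $\widehat\Delta_{\rm mid}$ when $\epsilon_t\ge\epsilon_y^2/\log B$, and by inverse probability weighting otherwise.*

The proof is in Appendix B. Under a suitable coupling, changing one observation shifts the logarithmic scale by a bounded amount. An average over an interval of length $L$ is affected only at its two ends, which gives the factor $1/\log B$.

### 3.3 Comparison with the posterior average and with cross-fitting

Let $\widehat\Delta_{\rm avg}=B^{-1}\sum_b\Delta(\boldsymbol D,\Psi^{(b)})$ be the estimator of Antonelli et al. (2022). Let $\widehat\Delta_{\rm cf}$ be the cross-fitted estimator that takes one draw from each of two half-sample posteriors and evaluates its score on the other half. It is not a single-run estimator.

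**Proposition 1.**

*(a) For independent draws and every instance in $\mathcal M_2$,*
$$\|\widehat\Delta_{\rm avg}-\Delta_{\rm or}\|_2\le C\{\omega+\epsilon_y^2+(\epsilon_t+\epsilon_y)/\sqrt B\}.$$

*(b) For every instance in $\mathcal M_{\rm env}$, $\|\widehat\Delta_{\rm cf}-\Delta_{\rm or}\|_2\le C\omega$.*

Part (b) is the usual cross-fitting bound. Part (a) and Theorem 1 show how little room there is to improve the original proposal. On $\mathcal M_2$ with $B\ge n$, the better of $\widehat\Delta_{\rm avg}$ and inverse probability weighting is minimax among single-run estimators up to a factor $C\log B$.

Refitting can gain a power of $n$. Take $\epsilon_t=n^{-1/3}$ and $\epsilon_y=n^{-1/5}$. On $\mathcal M_{\rm env}$, two cross-fitted draws give an efficient estimator. A single run of independent draws can achieve the root-$n$ rate uniformly if and only if $\log B\gtrsim n^{1/10}$.

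### 3.4 Efficiency in randomized trials

When $p^*\equiv1/2$ is known, the unadjusted estimator $n^{-1}\sum_i(2T_i-1)(2Y_i-1)$ is unbiased and has variance at most $1/n$. The outcome model is then useful only for reducing variance.

Fix $\beta\in(0,1)$, suppose $\delta\le(1-\beta)/4$, and set $\epsilon_t=0$. Let $\mathcal T_n$ consist of the instances in $\mathcal M_{\rm env}$ with $p^*\equiv1/2$, uniform $X$, and $|\sigma^2(P)-(1-\beta^2)|\le\epsilon_y$.

**Theorem 3.** *Let $\epsilon_t=0$ and let $\epsilon_y\to0$ as $n\to\infty$.*

*(a) If $\sqrt n\,\epsilon_y^2/\log B\to\infty$, every sequence of single-run estimators satisfies*
$$\liminf_n\ \sup_{\mathcal T_n}\ nE(\widehat\Delta-\Delta^*)^2\ge1.$$

*(b) If $\sqrt n\,\epsilon_y^2/\log B\to0$, $B\ge\log^2n$ and the draws are independent, then*
$$\sup_{\mathcal M_{\rm band}}\big|nE(\widehat\Delta_{\rm mid}-\Delta^*)^2-\sigma^2(P)\big|\to0.$$

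On $\mathcal T_n$, cross-fitting attains the limiting risk $1-\beta^2$, which is close to zero when $\beta$ is close to one. A single run attains the same risk in regime (b). In regime (a), its worst-case gain from covariate adjustment is zero.

## 4 Discussion

Our results quantify the price of using one posterior sample with an arbitrary Bayesian model. They do not contradict the product rate of Antonelli et al. (2022). They show that its Donsker condition cannot simply be dropped, even if the posterior average is replaced by any other use of polynomially many draws.

The hard priors are adversarial. We make no claim that a particular spike-and-slab or Gaussian process prior is least favorable, and methods that use the form of the prior fall outside the lower bound. Likewise, $\widehat\Delta_{\rm mid}$ establishes sharpness, but need not improve on the posterior average for a given model, since the band in (2) can widen with $B$.

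Under (1) alone, with $B\ge n$ independent draws, a factor of order $\log B$ remains between our bounds. Closing that gap is open, as is the extension to continuous treatments.

# Appendices

## A Proof of the lower bounds

### A.1 Preliminaries

A *random instance* induces a mixture law for the data and the draws. Suppose two random instances have mixture laws $\mathbb Q_0,\mathbb Q_1$ within $1/2$ in total variation. Suppose also that their values of $\Delta^*$ lie in sets $I_0,I_1$ at distance at least $2s$.

Let $A$ be the event that $\widehat\Delta$ is at distance less than $s$ from $I_0$. Then $\mathbb Q_0(A^c)+\mathbb Q_1(A)\ge1/2$, so some instance has $\Pr(|\widehat\Delta-\Delta^*|\ge s)\ge1/4$.

Under $\mathbb Q_0$, an interval with coverage $0.9$ meets $I_0$ with probability at least $0.9$ and meets $I_1$ with probability at least $0.4$. Its length is therefore at least $2s$ with probability at least $0.3$. For Theorem 1, it thus suffices to find such a pair for each term of $\mathcal E_{n,B}$.

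Write $S=2T-1$ and $Z=2Y-1$. Divide the covariate space into $J$ cells of equal volume, where $J$ will be very large. This device follows Robins and Ritov (1997). For uniform $X$, the observations occupy distinct cells except with probability at most $n^2/J$.

### A.2 A prior whose posterior draws coincide

The next lemma rests on the known invariance of normalized stable weights under tilting (Ruelle, 1987; Pitman and Yor, 1997). We give a direct proof.

**Lemma 1.** *Let $\mathcal R$ be a finite set and $\alpha\in(0,1)$. Let $\zeta_r$, $r\in\mathcal R$, be independent positive stable variables with $Ee^{-s\zeta_r}=e^{-s^\alpha}$. For a fixed positive function $\Lambda$, define probability vectors $\mu_r\propto\Lambda(r)\zeta_r$ and $h_r\propto\Lambda(r)^\alpha$. Given $\zeta$, let $R^{(1)},\dots,R^{(B)}$ have any joint law with marginals $\mu$. Their unconditional law is within $2\alpha(1+\log B)$ in total variation of the law of $(R,\dots,R)$, where $R\sim h$.*

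*Proof.* Put $U_r=h_r^{1/\alpha}\zeta_r$ and $U=\sum_rU_r$. Then $\mu_r=U_r/U$ and $Ee^{-sU}=e^{-s^\alpha}$. We may represent the $U_r$ as the sums of the points of independent Poisson processes on $(0,\infty)$ with intensities $h_r\alpha u^{-1-\alpha}du/\Gamma(1-\alpha)$.

For an integer $k\ge1$, $U_r^k$ is at least the sum of the $k$th powers of its points. The identity $U^{-k}=\Gamma(k)^{-1}\int_0^\infty s^{k-1}e^{-sU}ds$ and Mecke's formula give

$$E\mu_r^k\ge\frac{h_r\alpha}{\Gamma(k)\Gamma(1-\alpha)}\int_0^\infty s^{k-1}e^{-s^\alpha}\int_0^\infty u^{k-1-\alpha}e^{-su}\,du\,ds=h_r\prod_{j=1}^{k-1}\Big(1-\frac\alpha j\Big).$$

For $k=1$, both sides sum to one over $r$, so $R^{(1)}\sim h$. For $k=B+1$, we get $E\sum_r\mu_r^{B+1}\ge1-\alpha(1+\log B)$.

Let $x=B(1-\max_r\mu_r)$, so that $\sum_r\mu_r^{B+1}\le(\max_r\mu_r)^B\le e^{-x}$. By a union bound, the conditional probability that the draws are not all equal is at most

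$$\min(1,x)\le2(1-e^{-x})\le2\Big(1-\sum_r\mu_r^{B+1}\Big).$$

Taking expectations proves the lemma. ∎

### A.3 Two explanations of the same output

For $\beta\in(0,1)$ and a label vector $r\in\{-1,1\}^J$, let $m_r(t,x)=(1+\beta r_j)/2$ when $x$ is in cell $j$. For $|\theta|<1$, define a distribution on three signs by

$$Q_\theta(s,z,r)=\tfrac18(1+\theta sz)(1+\beta rz)=\tfrac18(1+\theta sz+\beta rz+\beta\theta sr).$$

Let $G_\theta$ be the following law for the data and the draws.

1. The $X_i$ are uniform, conditioned to occupy distinct cells $j(i)$.
2. Independently, the triples $(S_i,Z_i,R_{j(i)})$ are i.i.d. from $Q_\theta$.
3. The unoccupied cells receive independent uniform labels $R_j$.
4. All $B$ draws equal $(1/2,m_R)$.

We first obtain $G_\theta$ from a confounded study.

**Lemma 2.** *Let $\beta=1/2$ and $0\le\theta\le\min(\epsilon_t,\epsilon_y,1/4)$. There is a random instance in $\mathcal M_{\rm env}$ whose mixture law is within $n^2/J$ of $G_\theta$ in total variation, and for which*

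$$\Delta^*=\frac{\theta(1-\beta^2)}{1-\beta^2\theta^2}\le\frac45\,\theta.$$

*Proof.* Draw $R$ uniformly from $\{-1,1\}^J$, and let the prior be the point mass at $(1/2,m_R)$. Let $X$ be uniform. In cell $j$, set

$$E(S\mid X)=\beta\theta R_j,\qquad E(Z\mid S,X)=g(S,R_j),\qquad g(s,r)=\frac{\theta s+\beta r}{1+\beta\theta sr}.$$

These are the conditional means under $Q_\theta$, whose label marginal is uniform. On the event of distinct cells, the mixture law is therefore $G_\theta$.

We have $|p^*-1/2|=\theta/4$ and

$$|g(s,r)-\beta r|=\frac{\theta(1-\beta^2)}{1+\beta\theta sr}\le\theta.$$

Thus $F\equiv\theta/2$ is an envelope, and all probabilities lie in $[1/8,7/8]$. Finally, $\{g(1,r)-g(-1,r)\}/2$ equals the stated value of $\Delta^*$ for both values of $r$. ∎

We next obtain nearly the same law from a randomized trial.

**Lemma 3.** *Let $\alpha,\beta\in(0,1)$ and $\delta\le(1-\beta)/4$. Suppose*

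$$1/n\le\rho\le\min\{(1-\beta)/8,\ \epsilon_y^2/4\},\qquad|\theta|\le\alpha\beta\rho.$$

*For every $\eta>0$ and all large $J$, there is a random instance in $\mathcal M_{\rm env}$, even for $\epsilon_t=0$, with $p^*\equiv1/2$, uniform $X$, $|\Delta^*-\theta|\le\eta$ and $|\sigma^2(P)-(1-\beta^2)|\le C\rho$. Its mixture law is within $2\alpha(1+\log B)+\eta$ of $G_\theta$ in total variation.*

*Proof.* Let $\kappa=\tanh(\alpha\operatorname{artanh}\beta)$. By concavity and monotonicity, $\alpha\beta\le\kappa\le\beta$. Define

$$v=\frac{\beta\theta}{\rho\kappa},\qquad a=\frac{\theta-\rho v}{1-\rho},\qquad w=\frac{\beta-\rho\kappa}{1-\rho}.$$

Then $|v|\le\beta$. Since $\theta-\rho v=\rho v(\kappa/\beta-1)$, we have $|a|\le2\rho$. Also $|w-\beta|=\rho(\beta-\kappa)/(1-\rho)\le2\rho$.

*Construction.* Declare each cell *open* with probability $\rho$, independently, and *closed* otherwise. Give each closed cell an independent uniform sign $r_j^\circ$. Let $X$ be uniform, let $p^*\equiv1/2$, and set

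$$E(Z\mid S,X)=\begin{cases}vS&\text{in an open cell},\\ aS+wr_j^\circ&\text{in closed cell }j.\end{cases}$$

Let $\Pi_t$ be the point mass at $1/2$. Let $\mathcal R$ be the set of label vectors that agree with $r^\circ$ on the closed cells. Put $\Pi_y(m_r)\propto\zeta_r$ for $r\in\mathcal R$, with stable variables as in Lemma 1, drawn independently of the data.

*Mixture law.* Condition on the cell types, the signs $r^\circ$ and the data, and apply Lemma 1 with $\Lambda(r)=\prod_i(1+\beta r_{j(i)}Z_i)$. At a cost of $2\alpha(1+\log B)$ in total variation, all draws may be replaced by $(1/2,m_R)$, where $R$ has probabilities proportional to $\Lambda^\alpha$ on $\mathcal R$.

When the occupied cells are distinct, the coordinates of this $R$ are conditionally independent. An unoccupied open cell has a uniform label. An open cell containing unit $i$ has label $r$ with probability $(1+\kappa rZ_i)/2$.

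Now average over the cell types and $r^\circ$. The cells are independent and unoccupied cells have uniform labels. Each triple $(S_i,Z_i,R_{j(i)})$ has mass function

$$\frac\rho8(1+vsz)(1+\kappa rz)+\frac{1-\rho}8(1+asz+wrz).$$

This equals $Q_\theta$, because

$$\rho v+(1-\rho)a=\theta,\qquad\rho\kappa+(1-\rho)w=\beta,\qquad\rho v\kappa=\beta\theta.$$

*Membership in the class.* On closed cells, $|m_r-m^*|\le2\rho$ for all $r\in\mathcal R$. Together with $|v|\le\beta$, this shows that all probabilities are at least $(1-\beta)/4$ away from zero and one. Take $F=1$ on open cells and $F=2\rho$ on closed cells.

Let $\lambda$ be the fraction of open cells. If $\lambda\le2\rho$, then $EF^4\le EF^2\le3\rho$, so

$$E\Big[\frac1n\sum_iF(X_i)^2\Big]^2\le9\rho^2+\frac{3\rho}n\le12\rho^2\le\epsilon_y^4.$$

In that case we also have

$$\sigma^2(P)=2\sum_tE\big[m^*(t,X)\{1-m^*(t,X)\}\big]+\operatorname{Var}\{m^*(1,X)-m^*(0,X)\}=1-\beta^2+O(\rho).$$

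Finally, $\Delta^*=\lambda v+(1-\lambda)a$, and $\lambda\to\rho$ in probability as $J\to\infty$. Condition the random instance on $\lambda\le2\rho$ and $|\Delta^*-\theta|\le\eta$. For large $J$, this conditioning and the event of a shared cell together cost at most $\eta$ in total variation. ∎

### A.4 Proof of Theorem 1

The first two constructions are standard and are included for completeness.

*The term $n^{-1/2}$.* Let $p^*\equiv1/2$. Let $(m^*(1,x),m^*(0,x))$ equal $(3/4,1/4)$ on one half of the covariate space and $(1/4,3/4)$ on the other. Use point priors at the truth. Let $X$ be uniform within each half, and give the first half probability either $1/2$ or $1/2+1/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $1/4$, so their total variation distance is below $1/2$. The effects differ by $1/(4\sqrt n)$.

*The term $\epsilon_t\epsilon_y$.* Use point priors at $p\equiv m\equiv1/2$, and let $X$ be uniform. In the first instance these functions are the truth, so $\Delta^*=0$. In the second, draw uniform signs $r_j$ and set, in cell $j$,

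$$E(S\mid X)=\frac{\epsilon_t}4r_j,\qquad E(Z\mid S,X)=\frac{\epsilon_y}4\Big(r_j-\frac{\epsilon_t}4S\Big).$$

This instance is in $\mathcal M_{\rm env}$ and has $\Delta^*=-\epsilon_t\epsilon_y/16$. Averaged over $r_j$, the pair $(S,Z)$ is uniform. The two mixture laws are therefore within $n^2/J$.

*The last term.* We may assume $\epsilon_t>0$ and $\epsilon_y^2\ge16/n$, since otherwise this term is $O(n^{-1/2})$. Choose

$$\beta=\frac12,\qquad\rho=\frac{\epsilon_y^2}{16},\qquad\alpha=\frac1{8(1+\log B)},\qquad\theta=\min\Big(\epsilon_t,\frac{\alpha\rho}2\Big),\qquad\eta=\frac\theta{10}.$$

Lemmas 2 and 3 both apply. For large $J$, their mixture laws are within $1/4+\eta+n^2/J\le1/2$. Their effects are separated by at least $\theta/10$, which is of order $\min(\epsilon_t,\epsilon_y^2/\log B)$. Appendix A.1 completes the proof. ∎

To give the truth positive prior mass, mix each prior with the point mass at the truth, with weight $\tau$. The envelopes are unchanged. Each likelihood lies in $[\delta^n,1]$, so the probability that any draw comes from an added component is at most $2B\tau\delta^{-n}$. This tends to zero with $\tau$, as does the change in the posterior, so the same proof applies.

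### A.5 Proof of Theorem 3(a)

Take $\rho=\epsilon_y^2/4$ and $\alpha=(\sqrt n\,\rho\log B)^{-1/2}$. Then $\alpha(1+\log B)\to0$ and $\sqrt n\,\alpha\rho\to\infty$.

Fix a finite set $H\subset\mathbb R$. For large $n$, Lemma 3 applies to every $\theta=h/\sqrt n$ with $h\in H$, using $\eta=1/n$ and a common $J$. Its instances belong to $\mathcal T_n$. The loss $\ell_K(x)=\min(x^2,K)$ is bounded and Lipschitz, so

$$\sup_{\mathcal T_n}nE(\widehat\Delta-\Delta^*)^2\ge\max_{h\in H}E_{G_{h/\sqrt n}}\,\ell_K(\sqrt n\,\widehat\Delta-h)-o(1). \tag{4}$$

Now $dG_\theta/dG_0=\prod_i(1+\theta S_iZ_i)$. The i.i.d. signs $S_iZ_i$, which have mean $\theta$, are therefore sufficient. Their Fisher information at zero is one.

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), covering randomized estimators by adjoining ancillary uniform variables. It states that the supremum over finite $H$ of the lower limit of the maximum in (4) is at least $E\ell_K(N)$, where $N$ is standard normal. Letting $K\to\infty$ gives the result. ∎

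## B Proof of the upper bounds

### B.1 Decomposition and a covariance inequality

We use the decomposition of Antonelli et al. (2022), one arm at a time. Fix $t$ and a pair $(p,m)$. Write

$$I_i=1(T_i=t),\qquad\xi_i=1-\frac{I_i}{p_t^*(X_i)},\qquad q_i=\frac1{p_t(X_i)}-\frac1{p_t^*(X_i)},\qquad f_i(m)=m(t,X_i)-m^*(t,X_i).$$

Up to sign, arm $t$ contributes $A_1+A_2+A_3$ to $\Delta(\boldsymbol D,(p,m))-\Delta_{\rm or}$, where

$$A_1=\frac1n\sum_i\xi_if_i(m),\qquad A_2=\frac1n\sum_iI_iq_i\{Y_i-m^*(t,X_i)\},\qquad A_3=-\frac1n\sum_iI_iq_if_i(m).$$

Take $p=p^{(1)}$. The posterior factorizes, so $p^{(1)}$ is independent of the outcomes given all covariates and treatments. The summands of $A_2$ are then conditionally independent and centered. Hence $\|A_2\|_2\le C\epsilon_t/\sqrt n$.

Two applications of Cauchy–Schwarz give $\|A_3\|_2\le C\epsilon_t\epsilon_y$. This holds for $m=m^{(1)}$ under (1), and for $m=\widehat m$ under (2).

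For $A_1$ we use the following version of the double-centering argument of Chen et al. (2022).

**Lemma 4.** *Let $O=(O_1,\dots,O_n)$ have independent coordinates. Let $\xi_i=\xi_i(O_i)$ be centered with $|\xi_i|\le K$. Suppose that bounded functions $u_i,W_i$ satisfy $|u_i(o)|\le W_i(o)$ and*

$$|u_i(o)-u_i(o')|\le\gamma W_i(o)W_j(o)$$

*whenever $o'$ differs from $o$ only in coordinate $j$. Then*

$$E\Big(\sum_i\xi_iu_i\Big)^2\le2K^2E\sum_iW_i^2+4K^2\gamma^2E\Big(\sum_iW_i^2\Big)^2.$$

*Proof.* Let $E_j$ integrate over $O_j$ only, so that $|u_i-E_ju_i|\le\gamma W_iW_j$. Put $g_i=\xi_iE_iu_i$. Then

$$\Big|\sum_i\xi_iu_i-\sum_ig_i\Big|\le K\gamma\sum_iW_i^2,\qquad Eg_i^2\le K^2EW_i^2,\qquad E_ig_i=0.$$

For $i\ne j$, the last identity gives $Eg_ig_j=E\{(g_i-E_jg_i)(g_j-E_ig_j)\}$. Also $g_i-E_jg_i=\xi_iE_i(u_i-E_ju_i)$. Jensen's inequality and Cauchy–Schwarz now yield

$$|Eg_ig_j|\le K^2\gamma^2E(W_i^2W_j^2).$$

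Sum over $i,j$ and use $(x+y)^2\le2x^2+2y^2$. ∎

We apply the lemma conditionally on the covariates, with $O_i=(T_i,Y_i)$ and $K=1/\delta$. Let $\Lambda_o(m)$ be the outcome likelihood of $m$ divided by that of $m^*$, for data values $o$. The Bernoulli log-likelihood is $1/\delta$-Lipschitz on $[\delta,1-\delta]$. If $o,o'$ differ only at unit $j$, it follows that

$$|\log\Lambda_{o'}(m)-\log\Lambda_o(m)|\le K_0e_j(m)\le K_0,\qquad K_0=2/\delta. \tag{5}$$

### B.2 Proof of Theorems 2 and 3(b)

*Coupling the draws.* We use the Poisson representation of sampling (see Li and El Gamal, 2018). Independently of the data, let $\{(m_k,s_k)\}$ be a Poisson process with intensity $\Pi_y(dm)\,ds$ for $s>0$. Define the *depth* of point $k$, and the *window* of depth $\ell$, by

$$d_k(o)=\log\frac{s_k}{\Lambda_o(m_k)}-\min_{k'}\log\frac{s_{k'}}{\Lambda_o(m_{k'})},\qquad\mathcal K_\ell(o)=\{k:d_k(o)\le\ell\}.$$

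By the mapping theorem, the points $(m_k,s_k/\Lambda_o(m_k))$ form a Poisson process with intensity $\Lambda_o(m)\Pi_y(dm)\,ds$. Sorting by depth therefore gives an infinite i.i.d. sequence of posterior draws, independent of the sorted depths. We take its first $B$ terms as the observed outcome draws.

The sorted depths have the law of $\log(\Gamma_b/\Gamma_1)$, $b\ge1$, where the $\Gamma_b$ are unit-rate Poisson arrival times. This law does not depend on the data. Given $\Gamma_1$, the count $|\mathcal K_\ell|-1$ is Poisson with mean $\Gamma_1(e^\ell-1)$. Consequently

$$\Pr(|\mathcal K_\ell|=b)=e^{-\ell}(1-e^{-\ell})^{b-1},\qquad\frac1L\int_0^L\Pr(|\mathcal K_\ell|=b)\,d\ell=\pi_b. \tag{6}$$

Define

$$u_i(o)=\frac1{2L}\int_0^L\Big\{\max_{k\in\mathcal K_\ell(o)}f_i(m_k)+\min_{k\in\mathcal K_\ell(o)}f_i(m_k)\Big\}\,d\ell.$$

By (6), the conditional mean of $u_i$ given the data and the sorted draws differs from $f_i(\widehat m)$ by at most

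$$\sum_{b>B}\pi_b\le(1-e^{-L})^B\le e^{-\sqrt B}.$$

Jensen's inequality gives, for $m=\widehat m$,

$$\|A_1\|_2\le\Big\|\frac1n\sum_i\xi_iu_i\Big\|_2+Ce^{-\sqrt B}. \tag{7}$$

*Changing one observation.* Fix the covariates and the Poisson process. Set

$$\mathcal K=\mathcal K_{L+2K_0}(o),\qquad W_i(o)=\max_{k\in\mathcal K}e_i(m_k).$$

Clearly $|u_i(o)|\le W_i(o)$. Let $o'$ differ from $o$ only at unit $j$. By (5), every depth changes by at most $2K_0$. Hence $\mathcal K$ contains both $\mathcal K_L(o)$ and $\mathcal K_L(o')$, including their points of depth zero. Applying (5) again, now within $\mathcal K$, gives

$$|d_k(o')-d_k(o)|\le\eta:=2K_0W_j(o)\le 2K_0\qquad(k\in\mathcal K).$$

Let $M(\ell)$ and $M'(\ell)$ be the maxima of $f_i(m_k)$ over $\mathcal K_\ell(o)$ and $\mathcal K_\ell(o')$. Set $M(\ell)=-W_i(o)$ for $\ell<0$. Then $|M|\le W_i(o)$ on $(-\infty,L+2K_0]$, and

$$M(\ell-\eta)\le M'(\ell)\le M(\ell+\eta)\qquad(0\le\ell\le L).$$

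Shifting $M$ by $\pm\eta$ changes its integral over $[0,L]$ by at most $2\eta W_i(o)$. The same argument applies to the minima. Therefore

$$|u_i(o)-u_i(o')|\le\frac{4K_0}{L}W_i(o)W_j(o). \tag{8}$$

*Size of the envelope.* By (6), $|\mathcal K|$ is geometric with mean $e^{2K_0}\sqrt B$. It is independent of the data and the sorted draws. Cover the first $|\mathcal K|$ draws by $\lceil|\mathcal K|/B\rceil$ blocks of length $B$, and bound $W_i^2$ by the sum of its block maxima. Minkowski's inequality and (2) give

$$E\Big(\frac1n\sum_iW_i^2\Big)^2\le E\big(\lceil|\mathcal K|/B\rceil^2\big)\,\epsilon_y^4\le C\epsilon_y^4. \tag{9}$$

*Conclusion.* Apply Lemma 4 conditionally on the covariates and the Poisson process, using (8). Taking expectations and using (7) and (9), we obtain

$$\|A_1\|_2\le C\Big(\frac{\epsilon_y}{\sqrt n}+\frac{\epsilon_y^2}{L}+e^{-\sqrt B}\Big).$$

Together with the bounds on $A_2$ and $A_3$, this proves (3).

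If $B\ge\log^2n$, then $e^{-\sqrt B}\le1/n$. Also $\|\Delta_{\rm or}-\Delta^*\|_2=\sigma(P)/\sqrt n\le C/\sqrt n$. The inverse probability weighted estimator $\Delta(\boldsymbol D,(p^{(1)},0))$ is within $C\epsilon_t$ in $L_2$ of its unbiased counterpart that uses $p^*$. Its error is thus at most $C(n^{-1/2}+\epsilon_t)$. Choosing between the two estimators gives the upper bound $C\mathcal E_{n,B}$, and Theorem 1 gives the matching lower bound.

Under the conditions of Theorem 3(b), the right side of (3) is $o(n^{-1/2})$, which proves that statement. ∎

### B.3 Proof of Proposition 1

(a) Let $E^o$ denote posterior expectation given data values $o$. Put $u_i(o)=E^of_i(m)$ and $W_i(o)^2=E^oe_i(m)^2$. If $o'$ differs from $o$ only at unit $j$, let $H=\Lambda_{o'}/\Lambda_o$. By (5), $H\ge e^{-K_0}$ and $|H-1|\le Ce_j(m)$. Hence

$$|u_i(o')-u_i(o)|=\frac{|\operatorname{Cov}^o(f_i,H)|}{E^oH}\le CW_i(o)W_j(o).$$

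By Jensen's inequality and (1), $E(n^{-1}\sum_iW_i^2)^2\le\epsilon_y^4$. Lemma 4 then bounds the $L_2$ norm of the posterior mean of $A_1$ by $C(\epsilon_y/\sqrt n+\epsilon_y^2)$. The bounds on $A_2$ and $A_3$ pass to their posterior means by Jensen's inequality.

Finally, $\varphi$ is Lipschitz in the values of $p$ and $m$, so $\|\Delta(\boldsymbol D,\Psi^{(1)})-\Delta_{\rm or}\|_2\le C(\epsilon_t+\epsilon_y)$. The Monte Carlo error from $B$ independent draws is therefore at most $C(\epsilon_t+\epsilon_y)/\sqrt B$.

(b) Condition on one half of the sample and its posterior draw $\Psi$, which satisfies the envelope bounds. On the other half, the differences $\varphi(D_i,\Psi)-\varphi(D_i,\Psi^*)$ are i.i.d., with second moment at most $C(\epsilon_t^2+\epsilon_y^2)$. Only the terms of type $A_3$ have nonzero mean, and that mean is at most $C\epsilon_tEF(X)\le C\epsilon_t\epsilon_y$ in absolute value. Adding the contributions of the two halves proves the claim. ∎
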